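# Learning Decision Trees from Variable-Length Inputs: How Much Diversity Helps

Claude

*Autonomous unpublished manuscript*

## Abstract

When documents vary in length, the bits that record which symbols occur in them share a bias that changes from one example to the next. Kalai, Samorodnitsky and Teng (2009) showed that such *diversity* makes decision trees of logarithmic depth learnable in polynomial time. For trees of polynomial size, the best bound has remained the $n^{O(\log n)}$ that holds for every distribution. We determine the complexity of this problem up to constants in the exponent. When the bias varies over a fixed interval, as in their model, it is $n^{\Theta(\log n/\log\log n)}$. When the word length is geometric, as in recent work on transformer training, it is $n^{\Theta(\sqrt{\log n})}$. The upper bounds are algorithms that use only random examples. The lower bounds hold unconditionally for statistical query learners, and for all learners unless $k$-juntas can be learned in time $n^{o(k)}$. Our algorithms resemble a training schedule for attention, in which label statistics are measured first, symbols are then selected in one step, and the statistics are measured again.

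## 1 Introduction

*Does it help a learner that its inputs come in different lengths? If so, by how much?* A document is often represented by the set of symbols that occur in it. If all documents have about the same length, the occurrence bits resemble independent coins with one fixed bias. For fair coins, the best algorithm for polynomial-size decision trees takes time $n^{O(\log n)}$ (Ehrenfeucht and Haussler, 1989), which is optimal for statistical query (SQ) learners (Blum et al., 1994). If the lengths vary, so does the bias. Kalai et al. (2009) modelled this by drawing the bias from an interval, and learned trees of depth $O(\log n)$ in polynomial time. The smoothed model in the same paper handles trees and DNF formulas of polynomial *size*. To our knowledge, it has remained unresolved whether diversity does as well.

Our starting point is the work of Han and Ghoshdastidar (2026), who train one attention head to detect an unknown symbol in words of geometric length. In their analysis, attention can find the symbol only after an output step has separated it from the others. One large step then turns this separation into a hard selection, and the output is refitted with the selection frozen. Their data distribution is an instance of diversity, and their schedule resembles the way we select blocks of symbols. Short words amplify the separation of a useful block, so the complexity is governed by the cost of reaching short words.

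**Contributions.** The table gives the complexity of learning polynomial-size trees on $n$ occurrence bits to small constant error.

| Word lengths | Previously known | This paper |
|---|---|---|
| Concentrated (bias $1/2$) | $n^{\Theta(\log n)}$ | |
| Bias in a fixed interval | $n^{O(\log n)}$ | $n^{\Theta(\log n/\log\log n)}$ |
| Geometric | $n^{O(\log n)}$ | $n^{\Theta(\sqrt{\log n})}$ |

*Impossibility of polynomial-time learning.* Theorems 1 and 2 prove the SQ lower bounds. In the interval model, polynomial complexity already fails at any depth $\omega(\log n)$, so the depth restriction of Kalai et al. is sharp. Corollary 1 extends the bounds to all algorithms by a reduction from juntas.

*Matching algorithms by three-phase selection.* Theorems 3 and 4 attain both exponents. The hypothesis is correct on every input whose path in the tree has length $O(\log n)$.

*A separation between trees and DNF formulas.* Under geometric lengths, DNF formulas still have SQ complexity $n^{\Omega(\log n/\log\log n)}$ (Theorem 2). They are therefore harder than trees, although the two classes both have complexity $n^{\Theta(\log n)}$ under the uniform distribution.

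**Relation to prior work.** The closest result is that of Kalai et al. (2009), from whom we take the idea of treating expectations as polynomials in the bias. Their guarantee needs the target to have low degree exactly. Truncating a small tree gives low degree only approximately, and Theorem 1 shows that the difference matters. Arpe and Mossel (2010) learn juntas from several biases, and Abbe et al. (2023) use sparse inputs to learn parities by gradient descent. Kalai and Teng (2008) learn small trees when each coordinate has its own randomly perturbed bias. Here all coordinates share one bias, which permits cancellations.

Several of our tools are classical. The lower bounds use the coin extractor of Hoeffding and Simons (1970) and the orthogonality argument of Blum et al. (1994). Extrapolation through bounded analytic functions appears in population recovery (Moitra and Saks, 2013). Our selection step is a density increment of the kind used for sunflowers (Alweiss et al., 2021). We also use the fact that certificates for opposite labels conflict (Blum and Impagliazzo, 1987), and we branch on influential variables as Blanc et al. (2022) do with membership queries.

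## 2 Problem Formulation

**Occurrence vectors and training data.** The occurrence vector $x\in\{0,1\}^n$ of a word over the alphabet $[n]$ has $x_i=1$ when $i$ appears in the word. Let $\mu_p$ be the distribution of $n$ independent bits of mean $p$. It describes words with uniform letters and a Poisson length of mean $-n\ln(1-p)$, so a small bias means short words. We study two distributions.

- The *interval distribution* $\rho_I$ draws $p$ uniformly from $I$ and then draws $x\sim\mu_p$. Here $I\subset(0,1)$ is a fixed closed interval with distinct rational endpoints. Kalai et al. take $I$ centred at $1/2$.
- The *geometric distribution* $\rho_{\rm geo}$ is the law of the occurrence vector in Han and Ghoshdastidar (2026). Letters are uniform, and the word ends after each letter with probability $1/(n-1)$.

Logarithms are binary, $L=\log n$, and $n$ is sufficiently large. The notation $\tilde O$ hides powers of $\log L$.

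**Proposition 1 (Variable length gives a mixture of biases).** *The distribution $\rho_{\rm geo}$ is the mixture of $\mu_p$ with $\Pr[p>t]=(1-t)^{n/(n-2)}$, conditioned on $x\neq0$. Moreover, $\mu_p(x)\le n^3\rho_{\rm geo}(x)$ for all $p$ and all $x\ne0$, and $\mu_p(x)\le O(n)\,\rho_I(x)$ for all $p\in I$ and all $x$.*

**Targets and learners.** The target $f:\{0,1\}^n\to\{\pm1\}$ is a decision tree with at most $s=n^K$ leaves, for a constant $K\ge1$. No variable repeats along a path. The learner receives examples $(x,f(x))$ and must reach the stated error with probability at least $2/3$.

An SQ learner (Kearns, 1998) instead submits functions $\phi$ with values in $[-1,1]$ and receives $\mathbb E\,\phi(x,f(x))$ up to a tolerance. It has *complexity* $Q$ if it makes at most $Q$ queries of tolerance $1/Q$. Queries about the whole word add no power, because they can be averaged over the words with a given occurrence vector.

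## 3 Failure of Polynomial-Time Learning

A selection step needs some statistic that separates the relevant symbols. Parities offer no such low-order statistic at bias $1/2$, but they do at other biases. We remove it at all biases at once by feeding the parity with fair coins, which small trees can produce.

**Proposition 2 (A small tree makes a fair coin).** *For every $m\geq 1$ there is a tree $e:\{0,1\}^m\to\{-1,0,1\}$ with at most $(m+1)^2$ leaves such that, for every $p$,*
$$\mathbb E_{\mu_p}e=0,\qquad \Pr_{\mu_p}[e=0]\le(m+1)\max(p,1-p)^m .$$
*There is also an involution of $\{e\ne0\}$ that preserves Hamming weight and negates $e$.*

The failure probability is exponentially small in $m$, while the size is polynomial in $m$. This lets us combine many coins in one tree.

**Theorem 1 (Lower bound for an interval of biases).** *Let $1\le k\le L/(10\log L)$. There is a family of trees with at most $L^{4k}\le n$ leaves and depth $O(k^2L)$ that cannot be learned to error $0.49$ under $\rho_I$ with SQ complexity $n^{k/6}/4$.*

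Geometric lengths also supply very short and very long words, on which the coins fail. The target must suppress these words, and a DNF formula can do so more effectively than a tree.

**Theorem 2 (Lower bounds for geometric lengths).** *Learning to error $1/5$ under $\rho_{\rm geo}$ requires SQ complexity $n^{\Omega(\sqrt L)}$ for trees with at most $n$ leaves. It requires $n^{\Omega(L/\log L)}$ for DNF formulas with at most $n$ terms.*

Replacing the parity by an arbitrary junta gives evidence against all algorithms.

**Corollary 1 (Reduction from juntas).** *Fix $\varepsilon\in(0,1/10)$. Let $k=\lfloor L/(10\log L)\rfloor$ for $\rho_I$, and $k=\lfloor\sqrt L/8\rfloor$ for $\rho_{\rm geo}$. Suppose that trees with $n$ leaves can be learned to error $\varepsilon$ under that distribution in time $n^{o(k)}$. Then $k$-juntas on $N=\lceil\sqrt n\rceil$ uniform bits can be learned in time $N^{o(k)}$, with probability at least $0.65$, by a randomized predictor of error at most $3\varepsilon$.*

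The best known junta algorithms take time $N^{\Theta(k)}$ (Mossel et al., 2004; Valiant, 2015). The proofs for this section are in Appendices A.2–A.4.

## 4 Learning with Three-Phase Selection

Fix $D=O(L)$, and call a leaf *short* if its depth is at most $D$. For a partial assignment $\pi$ and a label $\sigma$, define
$$P_p^\sigma(\pi)=\Pr_{x\sim\mu_p}[f(x)=\sigma\mid x\text{ agrees with }\pi].$$
The central routine extends $\pi$ until it conflicts with every short positive leaf. It uses two biases $q<p$ and a block size $k=O(L/\log(1/p))$.

*Phase 1:* For every block of at most $k$ free symbols, estimate $P_p^-$ after requiring that the block occurs.

*Phase 2:* If some block raises this probability by a factor of order $s$, fix its symbols to be present and return to Phase 1. Otherwise, try each block as the final selection.

*Phase 3:* Keep the selected symbols fixed. Using statistics at bias $q$, declare further symbols absent until the positive label has negligible probability.

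Every short positive leaf that extends $\pi$ disagrees with the result in some coordinate. An outer search branches on that coordinate, and so recovers a sufficient part of each such leaf.

**Theorem 3 (Learning from geometric lengths).** *Under $\rho_{\rm geo}$, an algorithm running in time $n^{O(\sqrt L)}$ outputs, with probability $1-o(1)$, a DNF formula that agrees with $f$ on every input reaching a short leaf.*

**Theorem 4 (Learning from an interval of biases).** *Under $\rho_I$, the same guarantee is achieved in time $n^{O(L/\log L)}$ from $2^{\tilde O(L^{1.6})}$ examples.*

**Corollary 2 (Prediction error).** *For a suitable $D=O(L)$, these algorithms reach any fixed error $\varepsilon>0$ under $\rho_{\rm geo}$, and any inverse-polynomial error under $\rho_I$.*

Both algorithms are SQ learners with complexity bounded as their running time is, so they match Theorems 1 and 2. The proofs are in Appendices A.5–A.8.

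**The role of short words.** The heaviest negative leaf carries at least a $1/s$ share of $P_p^-$. Fixing $k$ of its present symbols multiplies its weight by $p^{-k}$. Once $p^{-k}\ge4s^2$, this gain is visible whatever the other leaves do. At bias $1/M$, selection therefore costs $n^{O(L/\log M)}$.

**Where the exponents come from.** Geometric lengths provide examples at bias $1/M$, but a short leaf may have probability only $M^{-\Theta(L)}$ there. Balancing the two costs gives $\log M=\sqrt L$. The interval distribution provides essentially no such examples. We recover their statistics by extrapolation, at cost $2^{\tilde O(ML)}$, which allows $M$ to be a small power of $L$.

## 5 Discussions

Variation in length lowers the exponent for learning decision trees by an amount that depends on how accessible short words are. The same parameter drives the lower bounds. A fair coin that works down to bias $1/M$ needs only $\mathrm{poly}(M,L)$ leaves, so a polynomial-size tree can hold a parity of order $L/\log(ML)$ such coins. Three questions remain.

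**DNF formulas.** Under both distributions, their SQ complexity is at least $n^{\Omega(L/\log L)}$. We have no matching algorithm, because our analysis uses that leaves are disjoint.

**Small error under geometric lengths.** Very short and very long words can reach deep leaves. We do not know whether time $n^{O(\sqrt L)}$ suffices for inverse-polynomial error under $\rho_{\rm geo}$.

**Gradient descent.** Our algorithms resemble attention training in the order of the phases, but they select blocks by enumeration. It is open whether a transformer trained by gradient descent attains the same exponents.

## A Proofs for the main results

### A.1 Proof of Proposition 1

Let $T$ be exponential with mean $n-2$. A Poisson length of mean $T$ is geometric on $\{0,1,\dots\}$ with stopping probability $1/(n-1)$. Given $T$, the occurrence bits are independent with bias $p=1-e^{-T/n}$, and $\Pr[p>t]=(1-t)^\beta$ for $\beta=n/(n-2)\in[1,2]$. Conditioning on a nonempty word gives $\rho_{\rm geo}$. This conditioning removes mass $1/(n-1)$, so it inflates probabilities by a factor of at most $2$.

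After $j$ distinct letters have appeared, a new one arrives before the word ends with probability $(n-j)/(n-j+\beta)$. Hence each Hamming weight $1\le w\le n$ has probability
$$\frac{\beta}{n-w+\beta}\prod_{j=1}^{w-1}\frac{n-j}{n-j+\beta}\ \ge\ \frac1n\cdot\frac{2}{n(n+1)}\ \ge\ n^{-3}.$$
Both $\mu_p$ and $\rho_{\rm geo}$ are uniform given the weight, which proves the first inequality.

Let $c>0$ be the distance from $I$ to $\{0,1\}$. If $p,p'\in I$ and $|p-p'|\le1/n$, then $\mu_{p'}(x)\ge(1-1/(cn))^n\mu_p(x)=\Omega(\mu_p(x))$. Integrating over these $p'$ proves the second inequality. ∎

### A.2 Proof of Proposition 2

Read the bits in order, and maintain a set of live prefixes that contains at most one prefix of each Hamming weight. Initially only the empty prefix is live. In each step, extend every live prefix by both bit values. Each weight now occurs at most twice. If it occurs twice, turn the two prefixes into partner leaves labelled $+1$ and $-1$. Prefixes that are still live at depth $m$ become leaves labelled $0$.

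At most $j+1$ prefixes are live at depth $j$. This bounds the number of leaves by $1+m(m+1)/2\le(m+1)^2$, and it gives the bound on $\Pr[e=0]$. Exchanging the prefix of a leaf with that of its partner is the required involution. It preserves $\mu_p$, so $\mathbb E_{\mu_p}e=0$. ∎

### A.3 Proofs of Theorems 1 and 2

Let $\rho$ be either distribution. Reserve at most $n/2$ variables for a *guard* $G$ with values in $\{0,1\}$. In the geometric case we require $G(0)=0$. From the other variables, form disjoint groups $x_{j,i}$ of $m$ bits each, for $j\in[k]$ and $i\in[N]$, where $N=\lceil\sqrt n\rceil$. All choices below satisfy $kNm\le n/2$. For $\kappa\in[N]^k$, put
$$g_\kappa=\prod_{j=1}^k e(x_{j,\kappa_j}),\qquad f_\kappa=(1-G)+Gg_\kappa+G\,\mathbf 1\{g_\kappa=0\}.$$
Then $f_\kappa$ takes values in $\{\pm1\}$, and $g_\kappa$ has a tree with at most $(m+1)^{2k}$ leaves. Let $\zeta=\Pr_\rho[G=1,\ g_\kappa=0]$, which does not depend on $\kappa$.

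**Lemma 1.** *Let $1\le Q\le\min\{1/(2\zeta),\,N^{k/3}/4\}$. For every SQ learner of complexity $Q$, there are a target $f_\kappa$ and valid answers under which its error is at least $(\Pr[G=1]-1/Q)/2$ with probability at least $7/8$.*

*Proof.* For $\kappa\ne\kappa'$, the product $Gg_\kappa g_{\kappa'}$ contains a factor $e(x_{j,\kappa_j})$ that has mean zero and is independent of the rest under every $\mu_p$. So the functions $Gg_\kappa$ are orthogonal under every mixture. In the geometric case they vanish at $0$, so conditioning preserves orthogonality. Their norms are at most $1$.

Write a query as $\phi_0(x)+y\phi_1(x)$ with $|\phi_1|\le1$. Answer $\mathbb E[\phi_0+\phi_1(1-G)]$ whenever this is valid, and answer truthfully otherwise. The first answer does not depend on $\kappa$, and it is valid unless $|\mathbb E[\phi_1Gg_\kappa]|>1/(2Q)$. By Bessel's inequality, this happens for at most $4Q^2$ keys.

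Fix the learner's coins and run it on these key-independent answers. Apply the same bound to its hypothesis $h$. In total, at most $4Q^2(Q+1)\le N^k/8$ keys are excluded. For every other key the run is valid, and $\mathbb E[hf_\kappa]\le\Pr[G=0]+1/Q$. Averaging over the coins and a uniform key finishes the proof. ∎

*Theorem 1.* Let $c$ be the distance from $I$ to $\{0,1\}$. Take $G\equiv1$ and $m=\lceil2kL/c\rceil$. Then $m+1\le L^2$, so the tree has at most $L^{4k}\le n^{0.4}$ leaves and depth at most $km=O(k^2L)$. Also
$$\zeta\le k(m+1)(1-c)^m\le n^{-k}.$$
Apply Lemma 1 with $Q=n^{k/6}/4$. ∎

*Theorem 2, trees.* Put $M=2^{\sqrt L}$, $m=\lceil ML^2\rceil$, $k=\lfloor\sqrt L/8\rfloor$ and $r=\lfloor L/2\rfloor$. Let $G=1$ when between $r/4$ and $3r/4$ of the first $r$ bits are ones. The tree has at most $2^r(m+1)^{2k}\le n$ leaves.

If $\min(p,1-p)\le1/M$, then $\Pr_{\mu_p}[G=1]\le2^rM^{-r/4}$. Otherwise $\Pr_{\mu_p}[g_\kappa=0]\le k(m+1)e^{-L^2}$. Hence $\zeta\le2^{-\Omega(L^{3/2})}$. The bias lies in $[0.26,0.74]$ with probability $0.48-o(1)$, so $\Pr[G=1]\ge0.45$. Lemma 1 applies with $Q=n^{\Omega(\sqrt L)}$ and gives error above $1/5$.

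*Theorem 2, DNF formulas.* Take $k=\lfloor L/(10\log L)\rfloor$, and take $m$ as in Theorem 1 with $c=1/20$. Reserve $\lfloor\sqrt n\rfloor$ disjoint sets of $\lceil2L\rceil$ variables. Let $G=0$ when one of these sets is all zeros or all ones. Then $f_\kappa=1$ exactly when $G=0$ or $g_\kappa\ne-1$. This is a DNF formula with at most $2\sqrt n+n^{0.4}\le n$ terms.

If $\min(p,1-p)\le1/20$, each reserved set is constant with probability at least $n^{-1/4}$, so $\Pr_{\mu_p}[G=1]\le\exp(-n^{1/4}/2)$. Otherwise $\Pr_{\mu_p}[g_\kappa=0]\le n^{-k}$. Thus $\zeta\le2n^{-k}$. For $p\in[1/4,3/4]$, we have $\Pr_{\mu_p}[G=0]\le2\sqrt n\,(3/4)^{2L}=o(1)$. So $\Pr[G=1]\ge0.45$, and Lemma 1 applies with $Q=n^{k/6}/4$. ∎

### A.4 Proof of Corollary 1

Use $G$ and $m$ from the corresponding tree construction in A.3, with one group of $m$ bits for each of the $N$ variables of the junta $\varphi$. The target tree evaluates $G$, and then evaluates $e$ on the $k$ relevant groups. If $G=1$ and all $k$ coins are nonzero, it outputs $\varphi$ of the coins. Otherwise it outputs $+1$. It has at most $n$ leaves.

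Given an example $(u,\varphi(u))$ with $u$ uniform in $\{\pm1\}^N$, draw $x\sim\rho$. Apply the involution of Proposition 2 to each group $i$ whose coin equals $-u_i$, and call the result $x'$. Each group with a nonzero coin is changed independently with probability $1/2$. Since $\rho(x)$ depends only on the Hamming weight, $x'\sim\rho$. Label $x'$ by $\varphi(u)$ if $G=1$, and by $+1$ otherwise.

This label differs from the target's with probability at most $\zeta\le n^{-\Omega(k)}$. A learner running in time $n^{o(k)}$ therefore sees only correct labels with probability $1-o(1)$. Let $h$ be its hypothesis. To predict on a new $u$, generate $x'$ in the same way, conditioned on $G=1$, and output $h(x')$. If $h$ has error at most $\varepsilon$, this predictor has error at most $(\varepsilon+\zeta)/0.45\le3\varepsilon$. ∎

### A.5 Preliminaries for Theorems 3 and 4

We identify a leaf with the partial assignment along its path. A variable is *free* in $\pi$ if $\pi$ does not fix it, and $|\pi|$ is the number of fixed variables. We write $\pi[B{=}1]$ and $\pi[B{=}0]$ for the extensions that fix a set $B$ of free variables. Since the leaves partition the cube,
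$$P_p^\sigma(\pi)=\sum_\ell p^{a_\ell}(1-p)^{b_\ell}.\tag{1}$$
The sum is over leaves with label $\sigma$ that are consistent with $\pi$. The exponents $a_\ell$ and $b_\ell$ count the ones and zeros of $\ell$ on free variables.

Call $\pi$ *$\sigma$-free* if no short leaf with label $\sigma$ is consistent with it. For $p\le1/2$, equation (1) gives
$$P_p^\sigma(\pi)<p^D\quad\Longrightarrow\quad\pi\text{ is }\sigma\text{-free}.\tag{2}$$

**Lemma 2 (Statistics of short words).** *Let $0<\delta<1$. The value $P_p^\sigma(\pi)$ can be estimated within $\delta$ in each of the following cases.*

*(a) Under $\rho_{\rm geo}$, if $\delta\mu_p(\pi)\ge2(1-p)^n$, one query of tolerance $\delta\mu_p(\pi)/(2n^3)$ suffices.*

*(b) Under $\rho_I$, let $c$ be the distance from $I$ to $\{0,1\}$, and let $p\le c/2$. Then $J=O(p^{-1}\log(s/(p\delta)))$ queries of tolerance $\delta\,n^{-1}2^{-O(|\pi|+J\log J)}$ suffice.*

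*Proof.* For (a), query the function
$$\mathbf 1\{x\ne0,\ x\text{ agrees with }\pi,\ y=\sigma\}\,\frac{\mu_p(x)}{n^3\rho_{\rm geo}(x)},$$
which is bounded by $1$ by Proposition 1. Multiply the answer by $n^3/\mu_p(\pi)$. The tolerance and the omitted point $0$ each contribute at most $\delta/2$ to the error.

For (b), the same reweighting estimates $P_t^\sigma(\pi)$ for any $t\in I$, with error at most $O(n)c^{-|\pi|}$ times the tolerance. Let $H(z)$ be the polynomial (1) evaluated at bias $(1-z)/2$. Both $(1-z)/2$ and $(1+z)/2$ have modulus at most $1$ on the unit disc, so $|H|\le s$ there.

Choose $t_1,\dots,t_J\in I$ at spacing $|I|/J$. Put $z_j=1-2t_j$ and $z_0=1-2p$, and define
$$R(z)=\prod_{j=1}^J\frac{z-z_j}{1-z_jz},\qquad w_j=\frac{R(z_0)}{R'(z_j)(z_0-z_j)}.$$
Integrate $H(z)/(R(z)(z-z_0))$ over the unit circle, on which $|R|=1$. The residue theorem gives
$$\Big|H(z_0)-\sum_{j=1}^Jw_jH(z_j)\Big|\le\frac{s\,|R(z_0)|}{2p}.$$
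Each factor of $R(z_0)$ satisfies
$$1-\Big(\frac{z_0-z_j}{1-z_jz_0}\Big)^2=\frac{(1-z_0^2)(1-z_j^2)}{(1-z_jz_0)^2}\ge cp .$$
So $|R(z_0)|\le e^{-cpJ/2}$, and the stated $J$ makes the remainder at most $\delta/2$. Finally, $|z_0-z_j|\ge c$ and $|R'(z_j)|\ge(|I|/J)^{J-1}$. Hence $\sum_j|w_j|\le2^{O(J\log J)}$, and the query errors contribute at most $\delta/2$. ∎

Each algorithm below uses two biases and one value of $\delta$. Its queries therefore come from a fixed family of size $3^n\,\mathrm{poly}(L)$. By Hoeffding's inequality, $O(n/\tau^2)$ examples answer all of them within tolerance $\tau$ with probability $1-o(1)$. From now on, $\hat P$ denotes an estimate that is accurate within $\delta$.

Given a bias $p\in[1/n,1/2]$, define
$$\theta=\frac{p^D}{4},\qquad k=\Big\lceil\frac{\log(4s^2)}{\log(1/p)}\Big\rceil,\qquad b=\Big\lceil\frac{\ln(s/\theta)}{p}\Big\rceil .$$
Call $\pi$ *$\sigma$-ready* if some consistent leaf with label $\sigma$ has no ones and at most $b$ zeros on the free variables.

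**Lemma 3 (Phases 1 and 2).** *Let $\delta\le\theta/10$. A procedure $\mathrm{Select}(\sigma,\pi)$, running in time $n^{O(k)}$, lists extensions of $\pi$ that each fix $O(L)$ further variables to $1$. If $P_p^\sigma(\pi)\ge\theta$, then some listed extension is $\sigma$-ready.*

*Proof.* Start with $\pi'=\pi$. While some free set $B$ with $|B|\le k$ satisfies
$$\hat P_p^\sigma(\pi'[B{=}1])\ge3s\,\hat P_p^\sigma(\pi'),$$
replace $\pi'$ by $\pi'[B{=}1]$. Allow at most $1+\log(1/\theta)/\log s=O(\log(1/p))$ replacements. Then list $\pi'[B{=}1]$ for all free $B$ with $|B|\le k$. Each listed extension adds $O(k\log(1/p))=O(L)$ variables.

Suppose that the current probability is $P\ge\theta$, so that estimates err by at most $P/10$. A replacement raises the probability to at least $2.7sP-0.1P\ge sP$. Probabilities cannot exceed $1$, so the loop ends with no qualifying $B$.

At that point, take the largest term of (1), which is at least $P/s$. If its leaf had $k$ or more free ones, fixing $k$ of them would give probability at least $p^{-k}P/s\ge4sP$. That block would qualify, so the leaf has fewer than $k$ free ones. Its number $b'$ of free zeros satisfies $(1-p)^{b'}\ge\theta/s$, so $b'\le b$. Taking $B$ to be its set of free ones gives a $\sigma$-ready extension. ∎

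A *certifier of width $W$* takes a partial assignment $\pi$ with $|\pi|\le D$. It either fails or returns a $(+)$-free extension $C$ of $\pi$ with $|C|\le W$. It may fail only if $\pi$ is $(-)$-free.

**Lemma 4 (Outer search).** *At most $(W+1)^D$ calls to a certifier produce a DNF formula that agrees with $f$ on every short leaf.*

*Proof.* Start from the empty assignment, and call the certifier at each node $\pi$. If it fails, add $\pi$ to the formula as a term. If it returns $C$ and $|\pi|<D$, create one child for each variable fixed by $C$ but not by $\pi$. That child extends $\pi$ by giving the variable the value opposite to its value in $C$.

Every term is $(-)$-free, so the formula rejects all inputs in short negative leaves. Now let $\ell$ be a short positive leaf, and suppose that $\pi\subseteq\ell$. Any returned $C$ conflicts with $\ell$ on a variable outside $\pi$. In that case $|\pi|<D$, and some child is again contained in $\ell$. This cannot continue indefinitely, so the certifier fails at some $\pi\subseteq\ell$. That term accepts every input in $\ell$. ∎

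It remains to build certifiers. Both begin with $\mathrm{Select}(-,\pi)$ and run Phase 3 from every listed extension. They return the first $C$ that is accepted, and they fail if none is. If $\pi$ is not $(-)$-free, then (2) and Lemma 3 show that some listed extension is $(-)$-ready. It therefore suffices to prove two facts about Phase 3: every accepted $C$ is $(+)$-free, and a $(-)$-ready start leads to acceptance.

### A.6 Proof of Theorem 3

Set $p=2^{-\lceil\sqrt L\rceil}$. Then $k=O(\sqrt L)$ and $b=2^{O(\sqrt L)}$. Put
$$q=\frac1{4b},\qquad\delta=\frac{q^{D+1}}{40},\qquad T=\Big\lceil\frac{\ln(4q^{-D})}{2q}\Big\rceil+2 .$$

**Third phase.** Let $C$ be the starting extension, and repeat the following at most $T$ times. If $\hat P_q^+(C)<q^D/2$, accept $C$. Otherwise, fix to $0$ the free variable $i$ that minimizes $\hat P_q^+(C[\{i\}{=}0])$. By (2), an accepted $C$ is $(+)$-free.

Suppose that the start is $(-)$-ready, and let $Z$ be the free zeros of the witnessing leaf. Only zeros are added, so every positive input agreeing with $C$ has a one on some free variable of $Z$. Hence some free $i\in Z$ satisfies $\Pr_{\mu_q}[x_i=1\mid C,\ f=1]\ge1/b=4q$. Writing $P=P_q^+(C)$, we obtain
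$$P_q^+(C[\{i\}{=}0])\le\frac{1-4q}{1-q}\,P\le(1-3q)P .$$
If $C$ was not accepted, then $P\ge q^D/4$, so $2\delta\le qP$. The chosen variable therefore reduces the probability to at most $(1-2q)P$. After $T-1$ reductions it would be below $q^D/4$, so acceptance occurs within $T$ repetitions.

**Complexity.** The width is $W=O(L)+T=2^{O(\sqrt L)}$, so Lemma 4 makes $2^{O(L^{3/2})}$ calls. Each call uses $n^{O(\sqrt L)}$ estimates.

Assignments examined at bias $p$ fix $O(L)$ variables. Those examined at bias $q$ fix $O(L)$ variables and at most $T$ further zeros, so their probability is at least $q^{O(L)}(1-q)^T$. In both cases, $\delta$ times the probability of the assignment is at least $2^{-O(L^{3/2})}$. On the other hand, $(1-p)^n\le(1-q)^n\le e^{-\sqrt n}$. Lemma 2(a) thus applies with tolerance $2^{-O(L^{3/2})}$, and the total time is $n^{O(\sqrt L)}$. ∎

### A.7 Proof of Theorem 4

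Extrapolating to bias $1/(4b)$ is now too expensive. We use a larger $q$ and replace single-variable statistics by low-degree ones. Set $p=1/\lceil L^{0.1}\rceil$ and $q=1/\lceil L^{0.6}\rceil$. Then $k=O(L/\log L)$ and $b=\tilde O(L^{1.1})$. Put
$$\lambda=bq=\tilde O(L^{0.5}),\qquad d=\lceil12\lambda+4\rceil,\qquad\eta=\frac{e^{-2\lambda}}{4(b+1)^d},\qquad\delta=\min\Big\{\frac\theta{10},\frac\eta4\Big\}.$$

**Third phase.** Explore a search tree of depth $b$ rooted at the starting extension. At a node $C$, accept if $\hat P_p^+(C)<p^D/2$. By (2), such a $C$ is $(+)$-free. Otherwise, compute a set $V$ of free variables as follows, and create the children $C[\{i\}{=}0]$ for $i\in V$.

1. Run $\mathrm{Select}(+,C)$. Let $C'=C[A{=}1]$ be the listed extension that maximizes $\hat P_q^+$.
2. Let $u$ be the function $\mathbf 1\{f=1\}$ restricted by $C'$. For each set $S$ of at most $d$ variables free in $C'$, estimate
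$$\hat u(S)=\mathbb E_{\mu_q}\Big[u\prod_{i\in S}\frac{x_i-q}{\sqrt{q(1-q)}}\Big].$$
3. Let $V$ be the union of $A$ and all sets $S$ whose estimate has magnitude at least $\eta/2$.

The coefficient $\hat u(S)$ equals $(q(1-q))^{|S|/2}$ times a signed sum of $P_q^+$ over the $2^{|S|}$ extensions of $C'$ to $S$. It is therefore estimated within $\delta\le\eta/4$. By Parseval's identity, at most $16/\eta^2$ sets are retained. Hence $|V|\le2^{\tilde O(L^{0.5})}$.

**Correctness.** Suppose that the start is $(-)$-ready. Consider a node $C$ obtained by fixing only zeros of the witnessing leaf, and let $Z$ be the zeros of that leaf that are still free. If $Z$ is empty, then $P_p^+(C)=0$ and $C$ is accepted. It thus suffices to show that $V$ meets $Z$ whenever $C$ is not accepted.

In that case $P_p^+(C)\ge\theta$, so Lemma 3 lists a $(+)$-ready extension. At bias $q$, the positive label has probability at least $(1-q)^b\ge e^{-2\lambda}$ under that extension. Consequently,
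$$\hat u(\emptyset)=P_q^+(C')\ge e^{-2\lambda}-2\delta\ge e^{-2\lambda}/2 .$$
If $A$ meets $Z$, we are done. Otherwise, setting $Z$ to zero still leads to the negative leaf. With $\xi=\sqrt{q/(1-q)}$, this gives
$$0=\mathbb E_{\mu_q}[u\mid x_Z=0]=\sum_{S\subseteq Z}(-\xi)^{|S|}\hat u(S).$$
Since $\xi^2\le2q$, the Cauchy–Schwarz inequality bounds the contribution of the sets with $|S|>d$ by
$$\Big(\sum_{j>d}\frac{(2\lambda)^j}{j!}\Big)^{1/2}\le\big(2^{-d}e^{4\lambda}\big)^{1/2}\le\frac{e^{-2\lambda}}4 .$$
The nonempty sets of size at most $d$ must therefore contribute at least $e^{-2\lambda}/4$ in magnitude. There are at most $(b+1)^d$ of them, and $\xi\le1$. So one of them has $|\hat u(S)|\ge\eta$. This set is retained, and $V$ meets $Z$.

**Complexity.** Each search tree has at most $2^{\tilde O(bL^{0.5})}=2^{\tilde O(L^{1.6})}$ nodes, and each node uses $n^{O(k+d)}$ estimates. The certifier runs $n^{O(k)}$ such searches. Its width is $O(L)+b$, so Lemma 4 calls it $2^{\tilde O(L)}$ times.

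Every examined assignment fixes $\tilde O(L^{1.1})$ variables, and $\log(1/\delta)=\tilde O(L)$. Lemma 2(b) therefore applies with $J=\tilde O(L^{1.6})$ and tolerance $2^{-\tilde O(L^{1.6})}$. This gives the stated sample size. The total time is $n^{O(k)}\,2^{\tilde O(L^{1.6})}=n^{O(L/\log L)}$. ∎

### A.8 Proof of Corollary 2

Errors occur only in leaves of depth greater than $D$. For $p\in[c,1-c]$, these leaves have total $\mu_p$-mass at most $s(1-c)^D$. Under $\rho_I$, take $c$ to be the distance from $I$ to $\{0,1\}$, and take $D=\lceil c^{-1}\ln(s/\varepsilon)\rceil$. This is $O(L)$ for inverse-polynomial $\varepsilon$.

Under $\rho_{\rm geo}$, Proposition 1 shows that, before conditioning, the bias lies outside $[c,1-c]$ with probability at most $3c$. The error is therefore at most $2\,(3c+s(1-c)^D)$. For fixed $\varepsilon$, take $c=\varepsilon/12$ and $D=\lceil c^{-1}\ln(4s/\varepsilon)\rceil=O(L)$. ∎
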